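# Worst-Case Limits of Snake and of Data-Independent Forest Splitting for Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation denoising with parameter $\lambda$ is considered on a graph with $N$ nodes. The Snake algorithm solves this problem by proximal steps along random simple paths. We ask how much can be gained by changing the paths, their weights, their order or the step sizes. The methods studied start from the data and take proximal steps on arbitrary forests, at convex combinations of earlier iterates. Their parameters may be random, but may not depend on the data. Let $W$ be the expected number of edges processed. On square grids, and with high probability on random regular graphs of fixed degree at least three, every such method has worst-case mean squared error at least of order $\lambda^2N^2/W$, from one pass over the edges up to $W=cN^3$. Snake with walks of one edge attains this bound. The exponent $3$ is sharp. When affine combinations of weighted total variation steps are allowed, the optimal error on random regular graphs, over unbounded data, is of order $\lambda^2N^3/W^2$ up to $W=cN^2$. It is again attained with single edges.

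## I. Introduction

A basic task in image restoration and in trend filtering [2] is the following. Let $G=(V,E)$ be a simple undirected graph with $N$ nodes and maximum degree $d$. Given $\lambda>0$ and $y\in\mathbb R^V$, compute

$$x_\star(y)=\arg\min_{x\in\mathbb R^V}\ \frac12\|x-y\|^2+\lambda\sum_{\{i,j\}\in E}|x(i)-x(j)|. \tag{1}$$

Fast direct solvers exist when $G$ is a path [3] or a tree [4]. The Snake algorithm of Salim, Bianchi and Hachem [1] uses the path solver on a general graph. It draws a random walk of length $L$, cuts it into simple paths, and performs a proximal gradient step on each of them.

Almost sure convergence is proven in [1], and a provably optimal choice of $L$ is left open. Loop-erased walks are also mentioned there as another source of simple paths. More generally, one could use Hamiltonian paths, spanning trees, importance weights, a deterministic order, or averaging of the iterates.

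We show that, on two standard families of graphs, all these changes together gain at most a constant factor in the worst case. The essential restrictions are that the choices do not depend on $y$ and that the method does not extrapolate. We call such methods *convex schemes*. Methods that may extrapolate, and whose proximal steps are weighted total variation (TV) steps, are called *affine schemes*. Both start from $y$, and both are charged the total number $W$ of edges in their forests.

Th. 10 below determines the best value of $\sup_y\mathbb E\|x-x_\star(y)\|^2$, up to constants depending only on $d$:

| Schemes | Graphs | Budget | Optimal error | Attained by |
|---|---|---|---|---|
| Convex | square grid, random $d$-regular | $\lvert E\rvert\le W\le cN^3$ | $\lambda^2N^2/W$ | Snake with $L=1$ |
| Affine | random $d$-regular | $\lvert E\rvert\le W\le cN^2$ | $\lambda^2N^3/W^2$ | dual FISTA |

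For random graphs, $d\ge3$ is fixed and the statements hold with probability tending to one. The first lower bound only needs data with $\|y\|_\infty\le(d+2)\lambda$, whereas the second uses unbounded data. The first bound also applies to deterministic schemes, so removing the sampling noise of Snake does not improve its worst-case rate in this range. We construct a convex scheme that does improve on this rate when $W/N^3\to\infty$.

We now review related work. Decompositions of (1) into rows and columns, trails or forests are used in [5]–[8]. In particular, it is shown in [8] that the row and column decomposition of a grid has a condition number independent of the size of the grid. In [9], the forests are adapted to the current iterate, which places that method outside our model. With $L=1$, Snake is an incremental proximal gradient method in the sense of [10]. Recent last-iterate upper bounds for such methods can be found in [11].

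The closest lower bounds are those of Woodworth and Srebro [12], for finite sums accessed through proximity operators. Their hard functions are chains of absolute differences in hidden orthonormal directions, rather than instances of (1) on a prescribed graph. Moreover, their model allows acceleration. For strongly convex Lipschitz sums and many passes, its optimal error decays as the inverse square of the number of calls, so it cannot yield a $1/W$ barrier.

Nishihara, Jegelka and Jordan [13] prove a lower bound for alternating projections on a cycle split into two matchings. We use the same slowly varying mode of a long chain. In [13], however, the algorithm and the decomposition are fixed, and the algorithm is not offered long paths. Lower bounds for arbitrary permutations of smooth gradient steps with a constant step size are given in [14]. To our knowledge, no published bound covers arbitrary sequences of paths or forests with arbitrary weights.

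## II. Overview of the Argument and Organization

The hard data are chosen so that $x_\star$ is constant on many disjoint induced paths with $\ell$ nodes, which we call segments. They are cut from a random induced path that no fixed forest is likely to follow for long. Each segment carries a slow oscillation of amplitude about $\lambda/\ell$, which the exact solution removes.

The derivative of a convex scheme with respect to $y$ is a mixture of products of averaging operators. For a given segment, such a product behaves in one of two ways.

- It averages across the boundary of the segment. It then distorts the level of the segment, which the exact solution preserves.
- It never does so. It can then only average over short pieces of the segment, and it needs about $\ell^2$ passes over the graph to remove the oscillation.

Taking $\ell^2$ of order $W/N$ gives a squared error of order $\lambda^2N/W$ per node.

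Sec. III defines the schemes and states two lower bounds under a combinatorial assumption on $G$. Sec. IV gives the upper bounds. Sec. V verifies the assumption on grids and on random regular graphs, and deduces the main theorem. The lower bounds are proven in Sec. VI and VII. Three auxiliary proofs are placed in the Appendix.

## III. General Lower Bounds

*Notations.* We write $\mathbf 1_X$ for the indicator vector of $X\subset V$. Each edge $e$ receives an arbitrary orientation $(i,j)$, and we set $b_e=\mathbf 1_i-\mathbf 1_j$. A forest is an acyclic, possibly empty, subset of $E$. For $F\subset E$, we denote by $\Pi_F$ the orthogonal projection that averages a vector over each connected component of $(V,F)$. A path is *induced* if $G$ has no other edge between its nodes. The projection on $[-\mu,\mu]$ is written $\operatorname{clip}_\mu$.

### A. Problem and Class of Algorithms

The optimality condition of (1) states that $x=x_\star(y)$ if and only if there exists a flow $f\in[-\lambda,\lambda]^E$ such that

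$$y-x=\sum_{e\in E}f(e)b_e,\qquad f(e)=\lambda\operatorname{sign}\langle b_e,x\rangle\ \text{ whenever }\langle b_e,x\rangle\ne0. \tag{2}$$

A *scheme* sets $x_0=y$, computes

$$x_k=\operatorname{prox}_{g_k}\Big(\sum_{j<k}a_{kj}x_j\Big),\qquad g_k(x)=\sum_{e\in T_k}h_{k,e}(\langle b_e,x\rangle),\qquad k=1,\dots,K, \tag{3}$$

and returns $x_K$. Here $T_k$ is a forest, each $h_{k,e}:\mathbb R\to\mathbb R$ is convex, and $\sum_ja_{kj}=1$.

The parameters $K<\infty$, $T_k$, $h_{k,e}$ and $a_{kj}$ may be random, with arbitrary dependence between the steps. Their joint law may depend on $G$, $\lambda$ and the budget, but **not on $y$**. We consider two classes.

- In a **convex scheme**, all the $a_{kj}$ are nonnegative.
- In an **affine scheme**, the $a_{kj}$ have arbitrary signs, and $h_{k,e}=w_{k,e}|\cdot|$ with $w_{k,e}\ge0$.

The *work* of a scheme is $\sum_k|T_k|$. Forming combinations, storing iterates and choosing forests are free. For an integer $W$, define

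$$\mathcal R_{\rm conv}(W)=\inf\ \sup_{y\in\mathbb R^V}\mathbb E\|x_K-x_\star(y)\|^2,$$

where the infimum is over convex schemes with expected work at most $W$. Define $\mathcal R_{\rm aff}(W)$ in the same way for affine schemes.

**Example.** On a simple path with edge set $T$, Snake with step $\gamma$ first replaces $x$ by $(1-\beta)x+\beta y$, where $\beta=\gamma|T|/(L|E|)$. It then takes a TV proximal step on $T$. Since $|T|\le L$, Snake started at $y$ is a convex scheme for every $L$, provided that its steps are at most $|E|$. The trend filtering experiments of [1] use this initialization and such steps. Snake remains a convex scheme if its paths are replaced by loop-erased walks with any nonnegative data-independent weights, or if its iterates are averaged.

### B. Statement of the Bounds

Let $A_1,\dots,A_m\subset E$. A path with successive edges $e_1,\dots,e_r$ *follows* $(A_1,\dots,A_m)$ if there are indices $j_1\le\dots\le j_r$ with $e_t\in A_{j_t}$ for all $t$. Given a path $H=(u_1,u_2,\dots)$, let $Z_r(A_1,\dots,A_m)$ be the number of indices $i$ such that $(u_i,\dots,u_{i+r})$ follows $(A_1,\dots,A_m)$.

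Let $\mathcal A$ be a family of subsets of $E$ that contains all the forests.

**Assumption 1.** There are $\kappa\in(0,1]$, $B\ge1$, $\rho\in(0,1)$ and a random induced path $H$ of $G$ such that:

1. $H$ always has at least $\kappa N$ nodes.
2. For all $m,r\ge1$ and all $A_1,\dots,A_m\in\mathcal A$,
$$\mathbb E\,Z_r(A_1,\dots,A_m)\le B^m\rho^r\,|A_1\cup\dots\cup A_m|.$$

**Theorem 1.** *Under Ass. 1, there is $c=c(\kappa,B,\rho)>0$ with the following property. If $N\le W\le cN^3$, every convex scheme with expected work at most $W$ satisfies*

$$\sup_{\|y\|_\infty\le(d+2)\lambda}\mathbb E\|x_K-x_\star(y)\|^2\ \ge\ c\,\frac{\lambda^2N^2}{W}.$$

We say that a realization of a scheme has *at most $m$ stages* if $(T_1,\dots,T_K)$ can be cut into at most $m$ consecutive groups, the union of each group belonging to $\mathcal A$.

**Theorem 2.** *Under Ass. 1, there is $c=c(\kappa,B,\rho,d)>0$ with the following property. If $m$ is an integer with $1\le m\le cN$, every affine scheme that has at most $m$ stages with probability at least $1/2$ satisfies*

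$$\sup_{y\in\mathbb R^V}\mathbb E\|x_K-x_\star(y)\|^2\ \ge\ c\,\frac{\lambda^2N}{m^2}.$$

## IV. Upper Bounds

The results of this section hold on every graph. The first two follow from standard arguments and are included to establish tightness. We shall use the formula

$$\operatorname{prox}_{\mu|\langle b_e,\cdot\rangle|}(u)=u-\operatorname{clip}_\mu\big(\langle b_e,u\rangle/2\big)\,b_e. \tag{4}$$

### A. Snake with Walks of One Edge

With $L=1$ and $\gamma_k=|E|/k$, Snake draws independent uniform edges $e_k$ and computes

$$x_k=\operatorname{prox}_{\gamma_k\lambda|\langle b_{e_k},\cdot\rangle|}\big((1-1/k)x_{k-1}+y/k\big).$$

This is a convex scheme, and $W$ steps have work $W$.

**Proposition 3.** *For every $y$, these iterates satisfy $\mathbb E\|x_W-x_\star\|^2\le2\lambda^2|E|^2/W$.*

*Proof.* Let $f$ be given by (2). The $k$-th proximity operator maps $x_\star+\gamma_kf(e_k)b_{e_k}$ to $x_\star$. Since it is nonexpansive,

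$$k\|x_k-x_\star\|\le\|(k-1)(x_{k-1}-x_\star)+\zeta_k\|,\qquad \zeta_k=y-x_\star-|E|f(e_k)b_{e_k}.$$

The vector $\zeta_k$ is centered, is independent of $x_{k-1}$, and satisfies $\mathbb E\|\zeta_k\|^2\le2\lambda^2|E|^2$. Squaring, taking expectations and summing over $k$ gives the result. ∎

### B. An Affine Scheme with Single Edges

**Proposition 4.** *For $W\ge|E|$, we have $\mathcal R_{\rm aff}(W)\le8d\lambda^2|E|^3/W^2$. Forests with at most one edge suffice.*

*Proof.* Set $x(f)=y-\sum_ef(e)b_e$. As in [16], apply FISTA to $Q(f)=\frac12\|x(f)\|^2$ on $[-\lambda,\lambda]^E$, starting from $0$. The gradient of $Q$ is $2d$-Lipschitz. By [15, Th. 4.4], the step $1/(2d)$ gives

$$Q(f_n)-Q(f_\star)\le 4d\|f_\star\|^2/(n+1)^2$$

for any minimizer $f_\star$. The point $x_\star$ has least norm in the convex set of feasible $x(f)$, so the left side is at least $\frac12\|x(f_n)-x_\star\|^2$. Take $n=\lfloor W/|E|\rfloor$ and use $\|f_\star\|^2\le\lambda^2|E|$.

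It remains to write the method in the form (3). From an extrapolated flow $\tilde f$, it computes

$$f^+(e)=\operatorname{clip}_\lambda\big(\tilde f(e)+\langle b_e,x(\tilde f)\rangle/(2d)\big).$$

Put $u=x(\tilde f)+d\tilde f(e)b_e$. By (4),

$$d\,f^+(e)b_e=u-\operatorname{prox}_{d\lambda|\langle b_e,\cdot\rangle|}(u).$$

By induction, each vector $f^+(e)b_e$ is a combination of iterates with data-independent coefficients that sum to zero. Each $u$, and the output, is therefore an affine combination of iterates. One FISTA iteration has work $|E|$. ∎

### C. A Convex Scheme for Very Large Budgets

**Proposition 5.** *For every $W\ge1$, some deterministic convex scheme with work at most $W$ satisfies, for all $y$,*

$$\|x_K-x_\star(y)\|_\infty\le64(d+1)\lambda N|E|/W.$$

The proof is given in Appendix A.

## V. Examples and Optimality of Snake

### A. The Square Grid

**Proposition 6.** *For $n\ge7$, the $n\times n$ grid satisfies Ass. 1 with $\mathcal A$ the family of forests, $\kappa=1/25$, $\rho=2^{-1/24}$ and $B=4/(1-\rho)$.*

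*Proof.* Let $V=\{0,\dots,n-1\}^2$ and $s=\lfloor(n-3)/4\rfloor\ge n/10$. Take the horizontal paths $\{0,\dots,4s+2\}\times\{t\}$ for $t=1,5,\dots,4s-3$. Join them into one path by vertical pieces of four edges, placed alternately in columns $4s+2$ and $0$.

In each of these rows and for each $0\le i<s$, replace the node $(4i+3,t)$ by the three nodes

$$(4i+2,t+\sigma),\quad(4i+3,t+\sigma),\quad(4i+4,t+\sigma).$$

The signs $\sigma=\sigma_{i,t}\in\{\pm1\}$ are independent and uniform. Each replacement creates a *detour* of four edges.

Distinct detours are at distance at least two from each other and from the vertical pieces. The resulting path $H$ is therefore induced. It has at least $4s^2\ge N/25$ nodes.

The two versions of a detour form a cycle, so a forest contains at most one of them. At most eight edges separate successive detours. Hence any $r'$ consecutive edges of $H$ contain at least $r'/12-2$ complete detours, and the positions of the detours along $H$ are deterministic.

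Fix an index $i$ and nonnegative integers with $r_1+\dots+r_m=r$. Cut $(u_i,\dots,u_{i+r})$ into pieces of these lengths. By independence, the probability that the $j$-th piece lies in the forest $A_j$ for every $j$ is at most

$$\prod_j4\cdot2^{-r_j/12}=4^m\rho^r\prod_j\rho^{r_j}.$$

The sum over $(r_1,\dots,r_m)$ is at most $B^m\rho^r$.

Finally, each edge of the grid has at most one possible position along $H$. So at most $|A_1\cup\dots\cup A_m|$ indices $i$ contribute to $\mathbb EZ_r$. ∎

### B. Random Regular Graphs

Fix $d\ge3$ and put $\nu=\sqrt{d-1}$. Since $d>2\nu$, we can choose $\tau$, $z$ and $\delta>0$ such that

$$2/d<\tau<z<1/\nu,\qquad 1+\delta<\tau d/2.$$

Then choose $\eta>0$ so small that

$$\alpha:=1-2\eta-\frac{1+\eta}{1+\delta}>0,\qquad\omega:=(1-\nu z)^2-\eta>0.$$

We use the following known fact [18, Th. 4.16]. There is $\varepsilon\in(0,1]$, depending only on $d$ and $\eta$, such that in a uniform random $d$-regular graph, with probability tending to one, at least $(d-2-2\eta)|X|$ edges leave every set $X$ of at most $\varepsilon N$ nodes. Equivalently,

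$$\text{every }X\subset V\text{ with }|X|\le\varepsilon N\text{ spans at most }(1+\eta)|X|\text{ edges.} \tag{5}$$

In this subsection, $G$ is any $d$-regular graph satisfying (5). Let $\mathcal A$ be the family of sets $A\subset E$ such that *every* $X\subset V$ spans at most $(1+\eta)|X|$ edges of $A$. It contains the forests. By (5), it also contains every set of at most $\varepsilon N/2$ edges.

The next two lemmas are proven in Appendices B and C.

**Lemma 7.** *Assume that $\lfloor\varepsilon N\rfloor\ge1/\eta$. Every $E'\subset E$ with $|E'|>(1+\delta)N$ contains the edges of an induced path of $G$ with at least $\alpha\lfloor\varepsilon N\rfloor$ nodes.*

**Lemma 8.** *Let $A\in\mathcal A$. Let $\mathsf N_r(u,v)$ count the non-backtracking walks of length $r$ from $u$ to $v$ in $(V,A)$. Then $\mathsf M_A=\sum_{r\ge0}z^r\mathsf N_r$ converges, and its operator norm is at most $1/\omega$.*

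**Proposition 9.** *If $N$ is large enough in terms of $d$, then $G$ satisfies Ass. 1 for this family $\mathcal A$, with $\kappa=\alpha\varepsilon/2$, $B=4/\omega$ and $\rho=\tau/z$.*

*Proof.* Keep each edge independently with probability $\tau$. For large $N$, Chebyshev's inequality shows that more than $(1+\delta)N$ edges are kept with probability at least $1/2$. Condition on this event, and let $H$ be a path given by Lem. 7. Any fixed path with $r$ edges is then contained in $H$ with probability at most $2\tau^r$.

Let $X$ be the set of endpoints of the edges of $A_1\cup\dots\cup A_m$. A simple path that follows $(A_1,\dots,A_m)$ has its ends in $X$. It is a concatenation of $m$ non-backtracking walks, possibly of length zero, the $j$-th of which lies in $A_j$. By Lem. 8, the number of such directed paths with $r$ edges is at most

$$z^{-r}\langle\mathbf 1_X,\mathsf M_{A_1}\cdots\mathsf M_{A_m}\mathbf 1_X\rangle\le z^{-r}\omega^{-m}|X|.$$

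Multiply by $2\tau^r$ and use $|X|\le2|A_1\cup\dots\cup A_m|$. ∎

### C. Main Result

**Theorem 10.** *Let $G$ be either an $n\times n$ grid with $n\ge7$, or a uniform random $d$-regular graph with fixed $d\ge3$. There are $c,C>0$, depending only on $d$, such that the following statements hold for all $\lambda>0$. In the random case, they hold with probability tending to one as $N\to\infty$.*

1. *For $|E|\le W\le cN^3$,*
$$c\lambda^2N^2/W\le\mathcal R_{\rm conv}(W)\le C\lambda^2N^2/W.$$
*The upper bound is attained by Snake with $L=1$. The lower bound already holds over the data with $\|y\|_\infty\le(d+2)\lambda$.*
2. *For all $W\ge1$, we have $\mathcal R_{\rm conv}(W)\le C\lambda^2N^5/W^2$. In particular, the lower bound in 1) fails when $W/N^3\to\infty$.*
3. *For the random regular graph and $|E|\le W\le cN^2$,*
$$c\lambda^2N^3/W^2\le\mathcal R_{\rm aff}(W)\le C\lambda^2N^3/W^2.$$

*Proof.* In both families, $N\le|E|\le dN/2$. The first point follows from Th. 1 and Prop. 3, 6 and 9. The second follows from Prop. 5. The upper bound in the third is Prop. 4.

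For the remaining bound, note that the work is at most $2W$ with probability at least $1/2$. Group the forests greedily. Each group receives one forest, and then receives further forests as long as its total size stays at most $\varepsilon N/2$. The union of each group belongs to $\mathcal A$, and any two consecutive groups have total size greater than $\varepsilon N/2$.

With probability at least $1/2$, there are thus at most $1+8W/(\varepsilon N)\le9W/(\varepsilon N)$ stages. Th. 2 and Prop. 9 conclude the proof. ∎

**Remark.** The first point answers the question of [1] on the choice of $L$ in the worst-case sense. For Problem (1) on these graphs, in the stated range and with steps at most $|E|$, the choice $L=1$ is optimal up to a constant factor. This does not rely on the gradient steps being free. In Prop. 3, the vector $k(x_k-y)$ changes at only two nodes per step, so each step takes $O(1)$ arithmetic operations.

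## VI. Proof of Th. 1

### A. The Hard Data

Let $\ell\ge2$ be an integer with $\ell+1\le\kappa N$. Draw $H$ independently of the scheme. Cut from $H$ a family $\mathcal S$ of successive *segments* of $\ell$ nodes, skipping one node after each, with

$$|\mathcal S|=\lfloor\kappa N/(\ell+1)\rfloor\ge\kappa N/(4\ell). \tag{6}$$

Each $S\in\mathcal S$ is an induced path, whose edge set is denoted by $E(S)$. No edge joins two different segments. Let $U$ be the union of the segments, and put

$$y^\partial=\lambda\sum_{\{i,j\}\in E,\ i\in U,\ j\notin U}(\mathbf 1_i-\mathbf 1_j).$$

For $S=(v_1,\dots,v_\ell)$, define two unit vectors supported on $S$ by

$$p_S=\mathbf 1_S/\sqrt\ell,\qquad q_S(v_j)=\sqrt{2/\ell}\,\cos\big(\pi(j-\tfrac12)/\ell\big).$$

Let $(\theta_S,\theta'_S)_{S\in\mathcal S}$ be independent variables, each with density $\cos^2(\pi t/2)$ on $[-1,1]$. We write $\mathbb E_\theta$ for the expectation over these variables. The data are

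$$y=y^\partial+\lambda\sum_{S\in\mathcal S}\Big(\sqrt\ell\,(1+\theta_S)\,p_S+\sqrt{2/\ell}\;\theta'_S\,q_S\Big). \tag{7}$$

We claim that

$$x_\star(y)=\lambda\sum_{S\in\mathcal S}(1+\theta_S)\mathbf 1_S. \tag{8}$$

To verify (2), send the flow $\lambda$ out of $U$ along each boundary edge, and no flow between nodes outside $U$. In the segment $S$, send from $v_j$ to $v_{j+1}$ the flow

$$\lambda\sqrt{2/\ell}\;\theta'_S\sum_{i\le j}q_S(v_i)=\lambda\theta'_S\,\frac{\sin(\pi j/\ell)}{\ell\sin(\pi/(2\ell))}.$$

This expression vanishes for $j=0$ and $j=\ell$. Its absolute value is at most $\lambda$, because $\sin(\pi/(2\ell))\ge1/\ell$. This proves (8). It also follows from (2) that $\|y\|_\infty\le(d+2)\lambda$.

### B. The Derivative of a Convex Scheme

We now fix $H$ and a realization of the scheme.

**Lemma 11.** *Assume that all the $h_{k,e}$ are $C^2$. Then $y\mapsto x_K$ is $C^1$. At every point, its Jacobian is a convex combination of matrices $\Pi_{F_K}\cdots\Pi_{F_1}$ with $F_k\subset T_k$.*

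*Proof.* By the inverse function theorem, $\operatorname{prox}_{g_k}=(I+\nabla g_k)^{-1}$ is $C^1$. Its Jacobian has the form

$$P_k=\Big(I+\sum_{e\in T_k}w_eb_eb_e^{\mathsf T}\Big)^{-1},\qquad w_e\ge0.$$

We apply the matrix-forest theorem [20], in the averaged form used in [21]. Choose $F\subset T_k$ together with one root in each component of $(V,F)$, with probability proportional to $\prod_{e\in F}w_e$. The theorem states that $P_k(i,j)$ is the probability that $j$ is the root of the component of $i$. Given $F$, each root is uniform in its component. Hence $P_k=\mathbb E\,\Pi_F$.

The Jacobians $J_k$ of the iterates satisfy $J_0=I$ and $J_k=P_k\sum_{j<k}a_{kj}J_j$. Since $\Pi_\emptyset=I$, the claim follows by induction. ∎

For $S\in\mathcal S$, define

$$\Gamma_S=\sum_{k=1}^K\big\|q_S-\Pi_{T_k\cap E(S)}\,q_S\big\|^2.$$

**Lemma 12.** *Every convex combination $J$ of matrices $\Pi_{F_K}\cdots\Pi_{F_1}$ with $F_k\subset T_k$ satisfies*

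$$\langle q_S,Jq_S\rangle+7\ell\big(1-\langle p_S,Jp_S\rangle\big)\ \ge\ \tfrac34-\Gamma_S. \tag{9}$$

*Proof.* The left side is affine in $J$, so we may take $J=\Pi_{F_K}\cdots\Pi_{F_1}$. We drop the index $S$ from $p$ and $q$.

Suppose first that a component of some $(V,F_k)$ meets both $S$ and $V\setminus S$. Take the smallest such $k$. The earlier projections fix $\mathbf 1_S$. If the component has $a$ nodes in $S$ and $a'$ nodes outside, then

$$\|\Pi_{F_k}\mathbf 1_S\|^2\le\ell-\frac{aa'}{a+a'}\le\ell-\frac12.$$

The later projections do not increase the norm. Therefore

$$\langle p,Jp\rangle\le\sqrt{1-1/(2\ell)}\le1-1/(4\ell).$$

Since $\langle q,Jq\rangle\ge-1$, the left side of (9) is at least $3/4$.

Suppose now that there is no such component. Then $Jp=p$. Every component of $(V,F_k)$ that meets $S$ has all its edges in $T_k\cap E(S)$, because $S$ is induced. Thus $\Pi_{F_k}$ fixes $\Pi_{T_k\cap E(S)}q$, which implies

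$$\|q-\Pi_{F_k}q\|\le\|q-\Pi_{T_k\cap E(S)}q\|.$$

Put $q_0=q$ and $q_k=\Pi_{F_k}q_{k-1}$. The decomposition

$$q_k-q=\Pi_{F_k}(q_{k-1}-q)-(I-\Pi_{F_k})q$$

is orthogonal. Summing the resulting inequalities gives $\|Jq-q\|^2\le\Gamma_S$. This step is a form of the noncommutative union bound [22]. We conclude that

$$\langle q,Jq\rangle\ge1-\sqrt{\Gamma_S}\ge\tfrac34-\Gamma_S. \qquad ∎$$

### C. From the Derivative to the Error

**Lemma 13.** *For every fixed $H$ and every realization of a convex scheme, the data (7) satisfy*

$$\mathbb E_\theta\|x_K-x_\star\|^2\ge\frac{\lambda^2}{625\,\ell}\sum_{S\in\mathcal S}\Big(\frac12-\Gamma_S\Big).$$

*Proof.* Assume first that the $h_{k,e}$ are $C^2$. We integrate by parts, as in the proof of the van Trees inequality [23]. If $\varphi$ is $C^1$ and $t$ has density $\cos^2(\pi t/2)$, then

$$|\mathbb E\varphi'(t)|=\pi\Big|\int_{-1}^1\varphi(t)\cos\frac{\pi t}2\sin\frac{\pi t}2\,dt\Big|\le\pi\big(\mathbb E\varphi(t)^2\big)^{1/2}. \tag{10}$$

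Let $J$ be the Jacobian of $x_K$ at $y$. By (7) and (8),

$$\partial_{\theta_S}\langle p_S,x_K-x_\star\rangle=\lambda\sqrt\ell\,\big(\langle p_S,Jp_S\rangle-1\big),$$

$$\partial_{\theta'_S}\langle q_S,x_K-x_\star\rangle=\lambda\sqrt{2/\ell}\;\langle q_S,Jq_S\rangle.$$

Define $\sigma_S\ge0$ by $\lambda^2\sigma_S^2=\mathbb E_\theta\sum_{v\in S}(x_K(v)-x_\star(v))^2$. Apply (10) in one variable and Jensen's inequality in the others. This gives

$$\mathbb E_\theta\big[1-\langle p_S,Jp_S\rangle\big]\le\pi\sigma_S/\sqrt\ell,\qquad\mathbb E_\theta\langle q_S,Jq_S\rangle\le\pi\sigma_S\sqrt{\ell/2}.$$

By Lem. 11 and 12,

$$\tfrac34-\Gamma_S\le\pi(7+2^{-1/2})\sqrt\ell\,\sigma_S\le25\sqrt\ell\,\sigma_S\le\tfrac14+625\,\ell\,\sigma_S^2.$$

Summing over the disjoint segments proves the smooth case.

In general, convolve each $h_{k,e}$ with a nonnegative mollifier. The resulting functions are smooth and convex, and they converge locally uniformly to $h_{k,e}$. The associated proximity operators converge pointwise and are nonexpansive, so the outputs converge for each $y$. These outputs are $1$-Lipschitz functions of $y$, so the convergence is uniform on the compact set of data (7). Since $\Gamma_S$ does not depend on the $h_{k,e}$, the inequality passes to the limit. ∎

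### D. End of the Proof

Let $I$ be a component of $(S,T_k\cap E(S))$. It is an interval of $S$. We have

$$|q_S(v_i)-q_S(v_j)|^2\le2\pi^2(j-i)^2/\ell^3.$$

The contribution of $I$ to $\Gamma_S$ is therefore

$$\frac1{|I|}\sum_{v_i,v_j\in I,\ i<j}\big(q_S(v_i)-q_S(v_j)\big)^2\le\frac{2\pi^2}{\ell^3}\sum_{v_i,v_j\in I,\ i<j}(j-i).$$

Each pair in the last sum delimits a subpath of $H$ with $j-i$ edges, all in $T_k$. Hence

$$\sum_{S\in\mathcal S}\Gamma_S\le\frac{20}{\ell^3}\sum_{k=1}^K\sum_{r\ge1}r\,Z_r(T_k).$$

Put $B'=B/(1-\rho)^2$. Since $H$ is independent of the scheme, Ass. 1 with $m=1$ gives $\mathbb E\sum_S\Gamma_S\le20B'W/\ell^3$. We now average Lem. 13 over $H$ and over the scheme, and use (6):

$$\mathbb E\|x_K-x_\star\|^2\ge\frac{\lambda^2}{625\,\ell^2}\Big(\frac{\kappa N}8-\frac{20B'W}{\ell^2}\Big).$$

Choose

$$\ell=\Big\lceil\sqrt{320B'W/(\kappa N)}\,\Big\rceil.$$

Then $\ell\ge2$ because $W\ge N$. Also $\ell+1\le\kappa N$ if $W\le cN^3$ with $c$ small enough. Since $\ell^2\le1280B'W/(\kappa N)$, we obtain

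$$\mathbb E\|x_K-x_\star\|^2\ge\frac{\kappa\lambda^2N}{10^4\,\ell^2}\ge\frac{\kappa^2}{1280\cdot10^4B'}\cdot\frac{\lambda^2N^2}W.$$

The random data are independent of the scheme and satisfy $\|y\|_\infty\le(d+2)\lambda$. The supremum in Th. 1 is thus at least this average. ∎

## VII. Proof of Th. 2

We track how far information travels along a chain, as is customary in oracle lower bounds [12]. A large jump at the boundary of the segments prevents the information from taking any other route.

Choose an integer $C_0\ge1$ such that $B\rho^{C_0/2}\le1$, and such that $r\rho^{r/2}\le\kappa/(8d)$ for all $r\ge C_0$. Put $r=C_0m$ and $\ell=2r$. If $m\le cN$ with $c$ small enough, the segments of Sec. VI-A exist, and $|\mathcal S|\ge\kappa N/(8r)$.

Let the $\theta_S$ now be independent uniform signs, and let $v_1(S)$ be the first node of $S$. For $M\ge\lambda$, take

$$y=M\mathbf 1_U+y^\partial+\lambda\sum_{S\in\mathcal S}\theta_S\mathbf 1_{v_1(S)}.$$

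Then

$$x_\star(y)=\sum_{S\in\mathcal S}(M+\lambda\theta_S/\ell)\mathbf 1_S. \tag{11}$$

Indeed, (2) holds with the same boundary flow as before, and with the flow $\lambda\theta_S(1-j/\ell)$ from $v_j$ to $v_{j+1}$.

Fix $H$ and a realization of the scheme. The $k$-th proximal step moves each coordinate by at most $\sum_ew_{k,e}$. Since $\sum_ja_{kj}=1$, induction shows that $\|x_k-M\mathbf 1_U\|_\infty$ is bounded uniformly in $M$ and in the signs. For all large $M$, every iterate is therefore strictly larger on $U$ than outside $U$.

For such $M$, consider the optimality condition of the $k$-th step. Each edge $e\in T_k$ leaving $U$ carries the fixed outward flow $w_{k,e}$. Let $I$ be a component of $(S,T_k\cap E(S))$. The restriction of $x_k$ to $I$ is then the weighted TV proximal point, on $I$, of the restricted input minus a fixed vector. In particular, it depends on the signs only through the values of earlier iterates on $I$.

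For $S=(v_1,\dots,v_\ell)$, set $t_0=1$. Let $t_k$ be the largest index in the component of $v_{t_{k-1}}$ in $(S,T_k\cap E(S))$. The components are intervals, so induction on $k$ gives two facts.

- For $j>t_k$, the values $x_0(v_j),\dots,x_k(v_j)$ do not depend on the signs.
- The path $(v_1,\dots,v_{t_k})$ follows $(T_1,\dots,T_k)$.

Assume that the realization has at most $m$ stages. Let $A_1,\dots,A_m\in\mathcal A$ be the unions of its groups, completed by empty sets if necessary. Call $S$ *unreached* if $(v_1,\dots,v_{r+1})$ does not follow $(A_1,\dots,A_m)$.

On an unreached segment we have $t_K\le r$, so the last $r$ coordinates of the output do not depend on $\theta_S$. By (11), this segment contributes at least $r\lambda^2/\ell^2=\lambda^2/(4r)$ to $\mathbb E_\theta\|x_K-x_\star\|^2$, for all large $M$.

By Ass. 1 and the choice of $r$, the expected number of unreached segments, with respect to $H$, is at least

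$$\frac{\kappa N}{8r}-B^m\rho^r\,\frac{dN}2\ge\frac{\kappa N}{16r}.$$

The scheme has at most $m$ stages with probability at least $1/2$. Letting $M\to\infty$ through the integers and applying Fatou's lemma, we get

$$\sup_y\mathbb E\|x_K-x_\star(y)\|^2\ge\frac12\cdot\frac{\kappa N}{16r}\cdot\frac{\lambda^2}{4r}=\frac{\kappa}{128C_0^2}\cdot\frac{\lambda^2N}{m^2}. \qquad ∎$$

## VIII. Conclusion

For TV denoising on square grids and on random regular graphs, Snake with one edge per step is worst-case optimal among convex schemes, up to a factor depending on the degree. This holds from one pass over the edges until the work reaches order $N^3$, and the rate can be improved beyond that order. Extrapolation gives a better rate, but on random regular graphs single edges remain optimal for affine schemes up to work of order $N^2$.

These bounds do not exclude gains from long paths on particular signals, or when $\lambda$ is large compared with the range of the data. They also leave open what can be gained by choosing the paths from the data or from the iterates.

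## Appendix: Proofs for Sec. IV and V

### A. Proof of Prop. 5

We use a proximal average [17] with a decreasing parameter. By Vizing's theorem, $E$ is a disjoint union of $\chi=d+1$ matchings $E_1,\dots,E_\chi$. For $\mu>0$, put $\beta=\mu/(\mu+\chi\lambda)$ and

$$\Psi_\mu(x)=\beta y+\frac{1-\beta}\chi\sum_{i=1}^\chi\operatorname{prox}_{\mu\sum_{e\in E_i}|\langle b_e,\cdot\rangle|}(x).$$

A convex scheme can apply $\Psi_\mu$ with work $|E|$. By (4), each proximity operator in this sum is order preserving and commutes with the addition of constants. It is thus nonexpansive for $\|\cdot\|_\infty$, and $\Psi_\mu$ is a $(1-\beta)$-contraction for this norm. Its fixed point $x^\mu$ satisfies

$$y-x^\mu=\sum_ef^\mu(e)b_e,\qquad f^\mu(e)=\lambda\operatorname{clip}_1\big(\langle b_e,x^\mu\rangle/(2\mu)\big).$$

We first show that

$$\|x^\mu-x_\star\|_\infty\le2N\mu. \tag{12}$$

The vector $w=x^\mu-x_\star$ has zero sum. Suppose that its sorted values have a gap larger than $2\mu$, and let $X$ be the set of nodes above this gap. Then $\sum_{i\in X}w(i)>0$.

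Let $f$ be the flow in (2), and consider an edge oriented from $i\in X$ to $j\notin X$. If $x_\star(i)<x_\star(j)$, then $f=-\lambda$ on this edge. Otherwise $x^\mu(i)-x^\mu(j)>2\mu$, and $f^\mu=\lambda$. In both cases $f\le f^\mu$. But $\sum_{i\in X}w(i)$ is the sum of $f-f^\mu$ over these edges, which is a contradiction. There is thus no such gap, and (12) follows.

Start from $y$. In phase $j=0,1,\dots$, set $\mu_j=\lambda2^{-j}$ and apply $\Psi_{\mu_j}$ exactly $2/\beta=2(1+\chi2^j)$ times. This multiplies the distance to $x^{\mu_j}$ by at most $e^{-2}<1/7$.

Suppose that the error in $\|\cdot\|_\infty$ is at most $8N\mu_j$ before phase $j$. By (12), it is afterwards at most

$$2N\mu_j+\tfrac17\cdot10N\mu_j\le4N\mu_j=8N\mu_{j+1}.$$

The initial error is at most $d\lambda\le8N\mu_0$, so this holds for all $j$.

Phases $0,\dots,j$ have total work at most $8\chi2^j|E|$. Stop at the largest $j$ for which this quantity is at most $W$. The error is then at most $64\chi\lambda N|E|/W$. If $W<8\chi|E|$, returning $y$ satisfies the same bound. ∎

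### B. Proof of Lem. 7

We adapt the depth-first search for induced paths of [19]. Passing first to a minimal dense subgraph is an idea used in [24].

Let $Y$ be an inclusion-minimal set of nodes that spans more than $(1+\delta)|Y|$ edges of $E'$. Let $G'$ be the graph formed by these edges on $Y$. By minimality, every nonempty $\Phi\subset Y$ meets more than $(1+\delta)|\Phi|$ edges of $G'$. In particular, $G'$ has minimum degree at least two. It has more edges than nodes, so it has a node $v_0$ of degree at least three.

Start with $v_0$ visited and placed on a stack. At each step, let $u$ be the top of the stack.

- If $u$ has no unvisited $G'$-neighbor, move it from the stack to a set $\Phi$.
- Otherwise, visit one such neighbor $v$. Push $v$ on the stack if $u$ is its only $G$-neighbor there. If not, put $v$ in a set $R$.

The stack is always a path of $G'$ that is induced in $G$. Stop when the stack is empty or when the visited set $X$ has $\lfloor\varepsilon N\rfloor$ nodes.

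Let $e(X)$ be the number of edges of $G$ spanned by $X$. Each visited node other than $v_0$ has an edge to an earlier node, and each node of $R$ has at least two. All the edges of $G'$ that meet $\Phi$ lie inside $X$. With (5), this gives

$$\max\big\{|X|-1+|R|,\ (1+\delta)|\Phi|\big\}\le e(X)\le(1+\eta)|X|. \tag{13}$$

We claim that $\eta|X|\ge1$. This holds by assumption if $|X|=\lfloor\varepsilon N\rfloor$. If the stack is empty, every node of $X$ has at least two neighbors in $X$, and $v_0$ has at least three. Then $e(X)\ge|X|+1$, and the claim follows from (13).

Consequently $|R|\le2\eta|X|$, and (13) shows that the stack has

$$|X|-|R|-|\Phi|\ge\alpha|X|>0$$

nodes. The search therefore stopped with $|X|=\lfloor\varepsilon N\rfloor$, and the stack is the required path. ∎

### C. Proof of Lem. 8

Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices of $(V,A)$. We have $\mathsf N_0=I$, $\mathsf N_1=\mathsf A$, $\mathsf N_2=\mathsf A^2-\mathsf D$, and $\mathsf N_{r+1}=\mathsf N_r\mathsf A-\mathsf N_{r-1}(\mathsf D-I)$ for $r\ge2$. For small $t$, this yields the classical identity [25]

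$$\sum_{r\ge0}t^r\mathsf N_r=(1-t^2)\,\mathsf Q(t)^{-1},\qquad\mathsf Q(t)=I-t\mathsf A+t^2(\mathsf D-I). \tag{14}$$

We show that $\mathsf Q(t)\succeq\omega I$ for $0\le t\le z$, by an orientation argument in the spirit of [26].

Every subset of $A$ has at most $1+\eta$ times as many edges as endpoints. By the max-flow min-cut theorem, each edge can thus be shared between its ends so that no node receives more than $1+\eta$. That is, there are numbers $o(u,v)\ge0$ with $o(u,v)+o(v,u)=1$ for $\{u,v\}\in A$, and with $o(u):=\sum_vo(u,v)\le1+\eta$.

For each edge of $A$ and each $x\in\mathbb R^V$,

$$2x(u)x(v)\le o(u,v)\big(\nu x(u)^2+x(v)^2/\nu\big)+o(v,u)\big(\nu x(v)^2+x(u)^2/\nu\big).$$

It follows that $\langle x,\mathsf Q(t)x\rangle\ge\sum_uc_ux(u)^2$, where

$$c_u=1-t^2-\mathsf D(u,u)\,t\,(1/\nu-t)-o(u)\,t\,(\nu-1/\nu).$$

Using $\mathsf D(u,u)\le\nu^2+1$, $o(u)\le1+\eta$ and $t\le z<1/\nu$, we get

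$$c_u\ge(1-\nu t)^2-\eta t(\nu-1/\nu)\ge\omega.$$

The right side of (14) therefore has no pole on $[0,z]$. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. Every entry on the left side of (14) thus converges at $z$, and $\|\mathsf M_A\|\le1/\omega$. ∎
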